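\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hb}{\bar{H}}

\title{Random Markov Lumpings Are, on Average,\\ Within One Bit of the Optimal Loss Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare a uniformly random lumping function with the best one. For every stationary process on a finite alphabet, the expected information loss rate of a random lumping to $Q$ symbols exceeds that of the best deterministic lumping to $M$ symbols by at most $\log(1+(M-1)/Q)$. For $Q=M$ this is less than one bit, whatever the number of states. The bound is optimal up to a constant factor, already for Markov chains. On large alphabets, no choice that ignores the chain improves it by a factor above $1.45$. If $Q$ is a fixed integer multiple of $M$, and $M$ is part of the input, then improving it by a factor above $4$ is NP-hard. The proof of the bound applies the multiplicity Schwartz--Zippel lemma to an interpolation determinant.
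\end{abstract}

\section{Introduction}

Markov models of language or of chemical reaction networks often have too many states to be handled directly. Lumping shrinks the alphabet by applying one fixed function to every sample, and its price is the resulting drop in entropy rate, the information loss rate. Geiger and Temmel~\cite{GT} characterized the lumpings for which this loss vanishes. Geiger and Hofer-Temmel~\cite{GHT} constructed such lumpings from clique partitions of a graph, and bounded the loss incurred when improbable transitions are ignored. They pointed out that the search can be expensive and that their method needs a sparse transition matrix. Their loss bound also grows with the number of states. Behind this line of work, surveyed in~\cite[Sec.~3.2.1]{Survey}, stands a general question: Given a chain and $M$ output symbols, how small can the loss rate be, and how does one find a lumping that comes close?

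For iid sources, Cicalese, Gargano, and Vaccaro~\cite{CGV} gave an efficient algorithm with an additive error below $0.09$ bits. With memory, the objective is the entropy rate of a hidden Markov process, and a good lumping may rely on symbols far in the past or future to tell states apart. To our knowledge, no efficient method with a constant additive error was known for general chains.

Random binning suggests drawing the function at random. The usual analysis does not apply, because the \emph{same} function is used at all times: Two long trajectories may differ everywhere and still collide with constant probability. Reusing a hash function is well understood for block sources, in which every sample has large entropy given any past~\cite{CV}. Those results show that the output is nearly uniform. They do not compare it with the output of the best function for an arbitrary source.

We make this comparison with the polynomial method, which we prepare in Section~\ref{sec:prel}. In Section~\ref{sec:random}, we show that the expected loss rate of a random lumping to $Q$ symbols is at most the optimal loss rate for $M$ symbols plus $\log(1+(M-1)/Q)$. This holds for every stationary process on a finite alphabet, without assumptions on sparsity or mixing. For Markov chains, it determines the entire trade-off between alphabet size and loss rate to within essentially one bit, in randomized polynomial time. If $M$ is a prime power, we also obtain a multiplicative bound. Section~\ref{sec:limits} shows that, in the worst case, neither another chain-independent choice nor (unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and for integer ratios $Q/M$) an efficient algorithm gains more than a constant factor. Section~\ref{sec:source} treats zero-error codes and the reconstruction of chains that rarely revisit their states. The proofs are collected in Section~\ref{sec:proofs}.

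The closest earlier results come from the finite field Kakeya problem~\cite{Dvir}. If $Q=M$ is a prime power and $F$ is a uniformly random function into $\mathbb{F}_M$, then so is $F+tg$, for every function $g$ and every $t\in\mathbb{F}_M$. As $t$ varies, the images of a trajectory $x$ sweep out a line in direction $g(x)$. In this special case, estimates of our type can thus be extracted from the bounds on Kakeya sets and mergers in~\cite{DW,DKSS} or, for prime $M$, from their entropic form due to Green and Ruzsa~\cite[Th.~1.3]{GR}. Our constant also matches the one for Kakeya sets of higher rank~\cite[Th.~1]{KLSS}. We take the multiplicity Schwartz--Zippel lemma from~\cite{DKSS}, but replace the lines by an interpolation determinant in the tradition of Bombieri and Pila~\cite{BP} and Laurent~\cite{Laurent}. This covers all $M$ and $Q$ and controls an exponential moment.

Some questions remain. For large $Q=M$, we only locate the worst-case expected gap between $0.82$ bits and one bit. Moreover, a random lumping is in general neither exactly lossless nor Markov, and we do not address the preservation of the Markov property. Side information at the receiver, on the other hand, poses no difficulty, as Section~\ref{sec:side} shows.

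\section{Preliminaries on Lumpings and Polynomials}
\label{sec:prel}

Logarithms are natural, $[M]:=\{1,\dots,M\}$, and $t^+:=\max\{t,0\}$. Let $\X=(X_n)_{n\ge1}$ be a stationary process with alphabet $\cX:=[N]$ and entropy rate $\Hb(\X):=\lim_n H(X_1^n)/n$, where $X_1^n:=(X_1,\dots,X_n)$. Markov chains are taken to be stationary and irreducible. An \emph{$M$-lumping} is any function $g{:}\ \cX\to[M]$. It acts on sequences and processes symbol by symbol.

\begin{definition}
The \emph{information loss rate} of a lumping $g$, and the \emph{optimal loss rate} for $M$ symbols, are
\begin{equation}
 L(g):=\Hb(\X)-\Hb(g(\X))=\lim_{n\to\infty}\frac1n H(X_1^n|g(X_1^n))\,,
 \qquad L_M:=\min_{g:\,\cX\to[M]}L(g)\,.
\end{equation}
\end{definition}

The bounds in~\cite{GHT} rest on the one-step estimate
\begin{equation}\label{eq:onestep}
 L(g)\le H(X_2|g(X_2),X_1)\,.
\end{equation}
A lumping of a Markov chain is \emph{single entry} if it is injective on the set of successors of each state. The right-hand side of~\eqref{eq:onestep} then vanishes, so $g$ is \emph{lossless}, i.e., $L(g)=0$.

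\begin{definition}
A \emph{random $Q$-lumping} is a function $F$ whose values $F(x)$, $x\in\cX$, are independent and uniform on $[Q]$, and independent of $\X$.
\end{definition}

The function $F$ is drawn once and is known to the receiver. Accordingly, $L(F)$ and $H(F(X_1^n))$ denote the values at $F$ of the maps $f\mapsto L(f)$ and $f\mapsto H(f(X_1^n))$. Throughout, $M,Q\ge2$ are integers and
\begin{equation}
 B:=1+\frac{M-1}{Q}\,.
\end{equation}

Let $\K$ be a field. A multi-index $\alpha\in\mathbb{N}_0^n$ has weight $|\alpha|:=\sum_i\alpha_i$. The \emph{Hasse derivatives} $\varphi^{(\alpha)}$ of a polynomial $\varphi\in\K[y_1,\dots,y_n]$ are defined by $\varphi(y+z)=\sum_\alpha\varphi^{(\alpha)}(y)z^\alpha$. They satisfy $\deg\varphi^{(\alpha)}\le\deg\varphi-|\alpha|$ and, by~\cite[Prop.~4]{DKSS},
\begin{equation}\label{eq:taylor}
 \varphi^{(\alpha)}(y+z)=\sum_{\gamma\ge\alpha}\binom{\gamma}{\alpha}\varphi^{(\gamma)}(y)\,z^{\gamma-\alpha}\,,
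\end{equation}
where $\gamma\ge\alpha$ is meant coordinatewise and $\binom\gamma\alpha:=\prod_i\binom{\gamma_i}{\alpha_i}$. The \emph{multiplicity} $\operatorname{mult}(\Delta,c)$ of a non-zero polynomial $\Delta$ at a point $c$ is the least degree of a monomial occurring in $u\mapsto\Delta(c+u)$.

\begin{lem}[{\cite[Lem.~8]{DKSS}}]\label{lem:SZ}
Let $\Delta$ be a non-zero polynomial in $N$ variables over $\K$, let $T\subseteq\K$ be finite and non-empty, and let $C$ be uniform on $T^N$. Then $\E\operatorname{mult}(\Delta,C)\le(\deg\Delta)/|T|$.
\end{lem}

If we regard a lumping as a vector $c\in\K^N$, then the image of a fixed sequence is a linear function of $c$. Our main tool says that, if one vector sends a family of sequences to distinct points of a small grid, then a random vector cannot merge too many of them.

\begin{prop}\label{prop:core}
Let $A,T\subseteq\K$ with $|A|=M$ and $|T|=Q$. Let $S$ be a finite non-empty set, $n\ge1$, and let $\Lambda_w{:}\ \K^N\to\K^n$, $w\in S$, be linear maps. Suppose that, for some $c_0\in\K^N$, the points $\Lambda_wc_0$ are distinct and lie in $A^n$. Put $I(c):=|\{\Lambda_wc{:}\ w\in S\}|$. If $C$ is uniform on $T^N$, then
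\begin{equation}
 \E\left(\frac{|S|}{I(C)}\right)^{1/n}\le B\,.
\end{equation}
\end{prop}

Here and below, powers are taken inside the expectation. Proposition~\ref{prop:core} is proved in Section~\ref{proof:core}.

\section{Random Markov Lumpings}
\label{sec:random}

Our main result, proved in Section~\ref{proof:main}, compares a random lumping with an arbitrary competitor.

\begin{thm}\label{thm:main}
Let $\X$ be a stationary process on a finite alphabet, $g$ an $M$-lumping, and $F$ a random $Q$-lumping. The excess loss $D:=(L(F)-L(g))^+$ satisfies
\begin{equation}\label{eq:moment}
 \E\, e^{D}\le 1+\frac{M-1}{Q}\,.
\end{equation}
In particular, for all $s>0$,
\begin{equation}\label{eq:mean}
 \E L(F)\le L_M+\log\Big(1+\frac{M-1}{Q}\Big)
 \qquad\text{and}\qquad
 \Pr\big(L(F)\ge L_M+s\big)\le\frac{M-1}{Q(e^s-1)}\,.
\end{equation}
\end{thm}

With $Q=M$, the expected excess is less than one bit. With $Q\ge M/\varepsilon$, it is less than $\varepsilon$. Hence, if a chain has any lossless $M$-lumping, single entry or not, then $\lceil M/\varepsilon\rceil$ random symbols lose at most $\varepsilon$ on average. The lossless lumping need not be found.

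\begin{example}
Let the states be the binary words of length at most $k$, so $N=2^{k+1}-1$. The empty word stays put with probability $1/2$, and otherwise jumps to a uniform word of length $k$. Every other word deletes its first letter. The empty word has stationary probability $1/(1+k/2)$, and $\Hb(\X)=\log2$. A single entry lumping needs more than $N/2$ symbols. Moreover, every $Q$-lumping $f$ has
\[
 H(X_2|f(X_2),X_1)\ge\log2-\frac{\log Q}{1+k/2}\,,
\]
so for fixed $Q$ and large $k$ the estimate~\eqref{eq:onestep} cannot exclude that almost all information is lost. Now let $g$ return the first letter of a word, and a blank for the empty word. Since $g(X_n^{n+k})$ determines $X_n$, we have $L_3=0$. Theorem~\ref{thm:main} gives $\E L(F)\le2/Q$ for every $k$.
\end{example}

An additive bound says little about slow chains, whose entropy rate is small to begin with. For these, we prove in Section~\ref{proof:main} a bound on the relative loss.

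\begin{thm}\label{thm:mult}
In the setting of Theorem~\ref{thm:main}, let $M$ be a prime power and $\Hb(g(\X))>0$. Then
\begin{equation}\label{eq:mult}
 \E\, M^{D/\Hb(g(\X))}\le B\,,
 \qquad\text{and hence}\qquad
 \E\Hb(F(\X))\ge\Big(1-\frac{\log B}{\log M}\Big)\Hb(g(\X))\,.
\end{equation}
\end{thm}

For instance, $k$ random bits per state retain, on average, at least a fraction $1-1/k$ of the entropy rate that the best $k$ bits retain. If $M$ is not a prime power, one may replace it by any larger prime power.

\begin{example}
Let $N=2$, $\Hb(\X)>0$, and let $g$ be injective. Then $D=\Hb(\X)$ with probability $1/Q$, and $D=0$ otherwise. Thus, the first inequality in~\eqref{eq:mult} is an equality for all $M$ and $Q$. So is~\eqref{eq:moment} if $M=2$ and $\X$ is a sequence of fair coin flips.
\end{example}

The lumpings of~\cite{GHT} are universal in that they depend only on the transition graph. A random lumping depends only on the alphabet, and this has consequences for deterministic lumpings, too. By~\eqref{eq:mean} and a union bound, for any $m$ stationary processes on $\cX$ there is one $M$-lumping that is within $\log(m+1)$ of the optimum for each of them. Also, truncating one random bit string per state yields nested partitions whose $k$-th level is, on average, within one bit of $L_{2^k}$, for every $k$.

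For a Markov chain, the loss rate of a given lumping can be estimated by simulation. In Section~\ref{proof:alg}, we deduce

\begin{cor}\label{cor:alg}
There is a randomized algorithm that, given a Markov chain by its rational transition matrix, $M$, $Q$, and $\varepsilon\in(0,1)$, runs in time polynomial in the input length and $1/\varepsilon$ and, with probability at least $2/3$, returns a $Q$-lumping $f$ and a number $\hat L$ with
\[
 L(f)\le L_M+\log B+\varepsilon\qquad\text{and}\qquad|\hat L-L(f)|\le\varepsilon\,.
\]
For $Q=M$, this gives $\hat L-\log2-2\varepsilon\le L_M\le\hat L+\varepsilon$.
\end{cor}

\section{Limits of Universal and of Efficient Lumpings}
\label{sec:limits}

One may try to improve on $\log B$ by drawing the lumping from a better distribution. In Section~\ref{proof:oblivious}, we show that little can be gained this way.

\begin{prop}\label{prop:oblivious}
Fix $M$, $Q$, and $\varepsilon>0$, and let $J$ be binomial with parameters $M-1$ and $1/Q$. If $N$ is large enough, then for every random function $G{:}\ \cX\to[Q]$, however distributed, there is an irreducible, aperiodic Markov chain on $\cX$ with
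\begin{equation}
 \E L(G)\ge L_M+\E\log(1+J)-\varepsilon\,.
\end{equation}
Moreover, $\E\log(1+J)\ge(\log2)\log B$.
\end{prop}

Thus the possible gain is at most a factor $1/\log2<1.45$, for all $M$ and $Q$. As $Q=M\to\infty$, the variable $J$ becomes Poisson with mean one, and $\E\log(1+J)$ tends to $0.573\ldots$ nats, or $0.827\ldots$ bits.

One may also inspect the chain before choosing the lumping. In the worst case, an efficient algorithm again gains at most a constant factor. This is so even for chains to which the clique partition method of~\cite{GHT} applies.

\begin{thm}\label{thm:hard}
Fix an integer $r\ge1$. Given an irreducible, aperiodic Markov chain with rational transition matrix, and an integer $M$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] The chain has a single entry $M$-lumping, so that $L_M=0$.
\item[(ii)] $L_{rM}\ge\frac14\log(1+1/r)$.
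\end{enumerate}
\end{thm}

The proof is in Section~\ref{proof:hard}. For $Q=rM$ we have $\log B\le\log(1+1/r)$. Suppose that a polynomial-time algorithm always found a $Q$-lumping with loss rate at most $L_M+\kappa\log B$, for a constant $\kappa<1/4$. Estimating that loss rate as in Corollary~\ref{cor:alg} would distinguish the two cases, whence $\mathrm{NP}\subseteq\mathrm{BPP}$. The case $r=1$ also shows that the accuracy achieved for iid sources in~\cite{CGV} is NP-hard to achieve for Markov chains.

\section{A Coding Perspective on Random Lumpings}
\label{sec:source}

As in~\cite{GHT}, view a lumping $f$ as a deterministic channel. If the admissible inputs form a set $S\subseteq\cX^n$, such as the realizable trajectories of a chain, then the largest zero-error code has $|f(S)|$ words. Theorem~\ref{thm:main} has a counterpart for this quantity, valid at every block length.

\begin{cor}\label{cor:zero}
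For every non-empty $S\subseteq\cX^n$, every $M$-lumping $g$, and a random $Q$-lumping $F$,
\begin{equation}
 \E\left(\frac{|g(S)|}{|F(S)|}\right)^{1/n}\le B\,.
\end{equation}
\end{cor}

To see this, shrink $S$ until $g$ is injective on it, keeping $g(S)$ unchanged. This cannot increase $|F(S)|$. Then apply Proposition~\ref{prop:core} with $\K=\mathbb{Q}$, $A=[M]$, $T=[Q]$, $\Lambda_wc:=(c_{w_1},\dots,c_{w_n})$, and $c_0=g$.

We next turn to reconstruction. It was noted in~\cite[Sec.~IV]{GHT} that step-by-step decoding of a lossy lumping suffers from error propagation. For random lumpings, block decoding avoids this problem if the chain rarely revisits a state within a block. In Section~\ref{proof:decode}, we prove

\begin{prop}\label{prop:decode}
Let $\X$ be a Markov chain, $\rho_n:=\Pr(X_1\in\{X_2,\dots,X_n\})$, and let $G$ be a random $2Q$-lumping. There is a decoder that computes an estimate $\hat X_1^n$ from $G$ and $G(X_1^n)$ such that, on average over $G$,
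\begin{equation}
 \frac1n\sum_{i=1}^n\Pr(\hat X_i\ne X_i)\le\rho_n+\frac{2}{\log2}\Big(L_M+\log B+\frac{1+\log N}{n}\Big)\,.
\end{equation}
\end{prop}

The decoder does not need the initial state, but we do not claim that it is efficient. The term $\rho_n$ cannot be dropped. A chain with uniform stationary distribution that almost never moves has a negligible loss rate, yet a single lumped symbol does not identify its state when $N\gg Q$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:core}}
\label{proof:core}

We construct a non-zero polynomial $\Delta$ on $\K^N$ that has small degree, but vanishes to high order wherever many of the points $\Lambda_wc$ coincide.

Let $\omega(j)$ be the least possible total weight of $j$ distinct multi-indices in $\mathbb{N}_0^n$. There are $\binom{\ell+n}{n}\sim\ell^n/n!$ multi-indices of weight at most $\ell$. Listed by weight, the $j$-th one therefore has weight $(1+o(1))(n!\,j)^{1/n}$. Hence, for fixed $n$ and $j\to\infty$,
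\begin{equation}\label{eq:omega}
 \omega(j)=(1+o(1))\frac{n}{n+1}(n!)^{1/n}j^{1+1/n}\,.
\end{equation}
Fix $\ell\ge1$ and let $R:=\binom{\ell+n}{n}$, so that $\sum_{|\alpha|\le\ell}|\alpha|=\omega(R)$.

Write $a(w):=\Lambda_wc_0\in A^n$ and $p(t):=\prod_{a\in A}(t-a)$. For $v\in S$ and $|\beta|\le\ell$, define the polynomial
\begin{equation}\label{eq:phi}
 \varphi_{v,\beta}(y):=\prod_{i=1}^n\frac{p(y_i)^{\beta_i+1}}{y_i-a_i(v)}\,,
\end{equation}
which has degree $M|\beta|+n(M-1)$. Consider the square matrix with rows $(w,\alpha)$ and columns $(v,\beta)$, where $w,v\in S$ and $|\alpha|,|\beta|\le\ell$, and put
\begin{equation}
 \Delta(c):=\det\Big(\varphi_{v,\beta}^{(\alpha)}(\Lambda_wc)\Big)_{(w,\alpha),(v,\beta)}\,.
\end{equation}

\emph{Step 1: $\Delta$ is non-zero.}
The $i$-th factor in~\eqref{eq:phi} vanishes to order exactly $\beta_i$ at $a_i(v)$, and to order $\beta_i+1$ at the other elements of $A$. At $c=c_0$, the diagonal entries are therefore non-zero. An arbitrary entry can be non-zero only if $\alpha_i\ge\beta_i$ for all $i$, with strict inequality whenever $a_i(w)\ne a_i(v)$. Since the points $a(w)$ are distinct, every non-zero off-diagonal entry has $|\alpha|>|\beta|$. Ordered by weight, the matrix is triangular, and $\Delta(c_0)\ne0$.

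\emph{Step 2: The degree of $\Delta$.}
As $\Lambda_w$ is linear, the entry in row $(w,\alpha)$ and column $(v,\beta)$ has degree at most $M|\beta|+n(M-1)-|\alpha|$ in $c$. Each term of the determinant uses every row and every column once. Thus,
\begin{equation}\label{eq:degree}
 \deg\Delta\le(M-1)\,|S|\,\big(\omega(R)+nR\big)\,.
\end{equation}

\emph{Step 3: The multiplicities of $\Delta$.}
Fix $c\in\K^N$. Partition $S$ into $I(c)$ classes $\Phi$ according to the value of $\Lambda_wc$, and let $y_\Phi$ be the common value on $\Phi$. For every $\gamma\in\mathbb{N}_0^n$, define the constant row vector
\[
 e_{\Phi,\gamma}:=\big(\varphi^{(\gamma)}_{v,\beta}(y_\Phi)\big)_{(v,\beta)}\,.
\]
By~\eqref{eq:taylor}, if $w\in\Phi$, then row $(w,\alpha)$ of the matrix at $c+u$ is the finite sum
\[
 \sum_{\gamma\ge\alpha}\binom\gamma\alpha(\Lambda_wu)^{\gamma-\alpha}\,e_{\Phi,\gamma}\,.
\]
Expand $\Delta(c+u)$ by multilinearity in the rows. Each term selects one multi-index $\gamma(w,\alpha)$ per row, and is homogeneous in $u$ of degree $\sum_{w,\alpha}(|\gamma(w,\alpha)|-|\alpha|)$. If two rows belonging to the same class select the same multi-index, the term contains a determinant with two equal rows and vanishes. In every remaining term, the $|\Phi|R$ rows of a class $\Phi$ select distinct multi-indices, whose total weight is at least $\omega(|\Phi|R)$. Therefore,
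\begin{equation}\label{eq:multbound}
 \operatorname{mult}(\Delta,c)\ge\sum_\Phi\omega(|\Phi|R)-|S|\,\omega(R)\,.
\end{equation}

\emph{Step 4: Comparison.}
Insert~\eqref{eq:degree} and~\eqref{eq:multbound} into Lemma~\ref{lem:SZ} and divide by $|S|\,\omega(R)$. With $\Phi$ now running over the classes defined by $C$,
\[
 \E\,\frac1{|S|}\sum_\Phi\frac{\omega(|\Phi|R)}{\omega(R)}\le1+\frac{M-1}{Q}\Big(1+\frac{nR}{\omega(R)}\Big)\,.
\]
The expectation is a finite sum, and the classes do not depend on $\ell$. Letting $\ell\to\infty$ and using~\eqref{eq:omega} gives
\[
 \E\,\frac1{|S|}\sum_\Phi|\Phi|^{1+1/n}\le B\,.
\]
By convexity, $\sum_\Phi|\Phi|^{1+1/n}\ge|S|\,(|S|/I(C))^{1/n}$. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:mult}}
\label{proof:main}

Both theorems follow from a finite-length statement that does not need stationarity. Its proof passes from cardinalities to entropies via type classes, and lowers the dimension by a random projection. Both devices are used in the same way in~\cite[Sec.~6]{GR}.

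\begin{lem}\label{lem:finite}
Let $X$ be any random vector in $\cX^n$, $g$ an $M$-lumping, and $F$ a random $Q$-lumping. Then
\begin{equation}\label{eq:finite}
 \E\exp\frac{\big(H(g(X))-H(F(X))\big)^+}{\theta}\le B
\end{equation}
holds for $\theta=n$. If $M$ is a prime power and $H(g(X))>0$, it also holds for $\theta=H(g(X))/\log M$.
\end{lem}

\begin{proof}
First, suppose that $g$ is injective on the support of $X$. Then $H(g(X))=H(X)\ge H(f(X))$ for all $f$, and the positive part can be omitted. By continuity, we may assume that $X$ has rational probabilities. For multiples $k$ of their common denominator, let $S_k\subseteq(\cX^n)^k=\cX^{nk}$ be the set of $k$-tuples whose empirical distribution is the distribution of $X$. The map $g$ is injective on $S_k$. For every lumping $f$, the set $f(S_k)$ lies in the type class of $f(X)$. Hence~\cite[Th.~11.1.3]{CT},
\begin{equation}\label{eq:types}
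 |S_k|=e^{kH(X)+o(k)}\qquad\text{and}\qquad|f(S_k)|\le e^{kH(f(X))}\,.
\end{equation}
Corollary~\ref{cor:zero} gives $\E(|S_k|/|F(S_k)|)^{1/(nk)}\le B$. Since $F$ takes finitely many values, letting $k\to\infty$ proves~\eqref{eq:finite} for $\theta=n$.

Still in the injective case, let $M$ be a prime power. Let $\K$ be the algebraic closure of $\mathbb{F}_M$. Identify $[M]$ with $A:=\mathbb{F}_M$, and $[Q]$ with any $Q$-element set $T\subseteq\K$. Put $d:=\lceil\log|S_k|/\log M\rceil+1$, and let $\Pi$ be a uniformly random $d\times nk$ matrix over $\mathbb{F}_M$. A given $w\in S_k$ satisfies $\Pi g(w)=\Pi g(w')$ for some other $w'\in S_k$ with probability at most $|S_k|M^{-d}\le1/2$. So we can fix $\Pi$ and a set $S\subseteq S_k$ with $|S|\ge|S_k|/2$ on which $w\mapsto\Pi g(w)\in A^d$ is injective. Apply Proposition~\ref{prop:core} in dimension $d$, with $\Lambda_wc:=\Pi(c_{w_1},\dots,c_{w_{nk}})^{\mathsf T}$ and $c_0=g$. As $I(f)\le|f(S_k)|$, we obtain
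\[
 \E\left(\frac{|S_k|}{2\,|F(S_k)|}\right)^{1/d}\le B\,.
\]
Because $d/k\to H(X)/\log M$, the estimates~\eqref{eq:types} yield~\eqref{eq:finite} for the second value of $\theta$.

Finally, let $g$ be arbitrary and $U:=g(X)$. For each $u$ in the support of $U$, draw $\psi(u)$ from the conditional distribution of $X$ given $U=u$, independently of everything else. Then $\psi(U)$ is distributed like $X$. For every fixed $\psi$, the vector $X_\psi:=\psi(U)$ satisfies $g(X_\psi)=U$, and $g$ is injective on its support. Thus~\eqref{eq:finite} holds for each $X_\psi$, with the same $\theta$. By concavity of entropy, $H(f(X))\ge\E_\psi H(f(X_\psi))$ for every $f$. Hence
\[
 \big(H(U)-H(f(X))\big)^+\le\E_\psi\big[H(U)-H(f(X_\psi))\big]\,,
\]
as the right-hand side is non-negative. Divide by $\theta$, exponentiate, apply Jensen's inequality to $\E_\psi$, and average over $f=F$.
\end{proof}

Apply Lemma~\ref{lem:finite} to $X=X_1^n$. For each of the finitely many $f$,
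\[
 \frac1n\big(H(g(X_1^n))-H(f(X_1^n))\big)\to L(f)-L(g)\,.
\]
The two values of $\theta$ thus give~\eqref{eq:moment} and the first part of~\eqref{eq:mult}. Jensen's inequality gives the second part of~\eqref{eq:mult} and, for an optimal $g$, the first part of~\eqref{eq:mean}. The second part of~\eqref{eq:mean} is Markov's inequality for $e^D-1\ge0$. \qed

\subsection{Proof of Corollary~\ref{cor:alg}}
\label{proof:alg}

Let $\Y:=f(\X)$. The standard bounds $H(Y_i|Y_1^{i-1},X_1)\le\Hb(\Y)\le H(Y_i|Y_1^{i-1})$, see~\cite[Th.~4.5.1]{CT}, sum to
\[
 0\le H(Y_1^n)-n\Hb(\Y)\le H(Y_1^n)-H(Y_1^n|X_1)\le\log N\,.
\]
One can sample $Y_1^n$ and compute its probability $p(Y_1^n)$ with $n$ matrix-vector products. The variable $-\log p(Y_1^n)$ has mean $H(Y_1^n)$. It exceeds $n\log N+t$ with probability at most $e^{-t}$, so its second moment is $O((1+n\log N)^2)$. Take $n>8(\log N)/\varepsilon$. By Chebyshev's inequality, polynomially many samples determine $\Hb(\Y)$, and hence $L(f)$, to within $\varepsilon/4$, with failure probability at most $\varepsilon/30$.

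By~\eqref{eq:moment}, a random lumping has $L(F)>L_M+\log B+\varepsilon/2$ with probability at most $e^{-\varepsilon/2}$. Draw $\lceil4/\varepsilon\rceil$ of them and return the one with the smallest estimated loss rate. The total failure probability is at most $e^{-2}+1/6<1/3$. \qed

\subsection{Proof of Proposition~\ref{prop:oblivious}}
\label{proof:oblivious}

Draw $V_1,\dots,V_M$ independently and uniformly from $\cX$. Given these, let $\X$ be iid according to their empirical distribution. For an iid process,
\begin{equation}\label{eq:iid}
 L(f)-L_M=\max_{g:\,\cX\to[M]}H(g(X_1))-H(f(X_1))\,.
\end{equation}
The maximum equals $\log M$ if the $V_i$ are distinct, which has probability at least $1-M^2/N$.

Fix $f$, and let $q_y:=|f^{-1}(y)|/N$. The mean of $H(f(X_1))$ over the $V_i$ is $\sum_{y\in[Q]}b(q_y)$, where $b$ is the $M$-th Bernstein polynomial of $-x\log x$. Bernstein polynomials of concave functions are concave, so this sum is at most
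\[
 Q\,b(1/Q)=\log M-\E\log(1+J)\,.
\]
Averaging also over $f=G$ shows that, for large $N$, some choice of the $V_i$ has $\E L(G)-L_M\ge\E\log(1+J)-\varepsilon/2$. Mix the distribution of $X_1$ with a small multiple of the uniform distribution. The transition matrix becomes positive and, by continuity,~\eqref{eq:iid} changes by at most $\varepsilon/2$ for every $f$.

For the last claim, $\log(1+1/i)\ge(\log2)/i$ implies
\[
 \log(1+J)\ge(\log2)\sum_{i=1}^J\frac1i=(\log2)\int_0^1\frac{1-(1-u)^J}{u}\,du\,.
\]
With $a:=(M-1)/Q$, we have $\E(1-u)^J=(1-u/Q)^{M-1}\le e^{-au}\le1/(1+au)$. The integral thus has mean at least $\int_0^1a/(1+au)\,du=\log B$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
\label{proof:hard}

We adapt Feige's reduction for maximum coverage~\cite{Feige}. As in~\cite{FHKS}, we start from $3$-colouring in order to obtain many disjoint solutions.

\emph{Step 1: The game.}
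A projection game consists of a random pair $(a,b)$ of questions, two label sets $\Sigma$ and $\Sigma'$, and maps $\pi_{ab}{:}\ \Sigma\to\Sigma'$. A labelling $\lambda$ assigns labels in $\Sigma$ to first questions and labels in $\Sigma'$ to second questions. Its value is $\Pr(\pi_{ab}(\lambda(a))=\lambda(b))$.

Petrank~\cite{Petrank} showed that, for some $\varepsilon_0>0$, it is NP-hard to distinguish $3$-colourable graphs from graphs in which every $3$-colouring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic. Given a graph, let $a$ be a uniform edge and $b$ a uniform endpoint of $a$. A label of $a$ is one of the six proper colourings of its endpoints, a label of $b$ is a colour, and $\pi_{ab}$ is restriction. For graphs of the second kind, all labellings have value at most $1-\varepsilon_0/2$.

Now take the $t$-fold product of this game. It has $|\Sigma|=6^t$ and $|\Sigma'|=3^t$, and every $\pi_{ab}$ is $2^t$-to-one. By Raz's parallel repetition theorem~\cite{Raz}, for every $\eta>0$ there is a $t$, depending only on $\eta$ and $\varepsilon_0$, such that graphs of the second kind satisfy
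\begin{enumerate}
\item[(N)] Every labelling has value at most $\eta$.
\end{enumerate}
For a $3$-colourable graph, permuting the colours separately in each of the $t$ coordinates shows
\begin{enumerate}
\item[(Y)] There are labellings $\lambda_s$, $s\in[6^t]$, of value one such that $s\mapsto\lambda_s(a)$ is a bijection onto $\Sigma$ for every $a$.
\end{enumerate}

\emph{Step 2: The chain.}
Let $d\ge2$ be an integer and $\delta\in(0,1)$ rational. Like $\eta$, they will depend only on $r$. Draw a second question $b$, then $a_1,\dots,a_d$ independently from the conditional distribution of $a$ given $b$, and independently a uniform function $h{:}\ \Sigma'\to[d]$. Let $\nu$ be the distribution of $z:=(b,a_1,\dots,a_d,h)$, and call the elements of its support \emph{hubs}. Let $m$ be the number of hubs plus one, and $M:=6^tm$. The \emph{leaves} are the triples $(a,\sigma,i)$ of a first question, a label $\sigma\in\Sigma$, and $i\in[m]$. For a hub $z$, put
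\[
 \cN(z):=\bigcup_{\tau\in\Sigma'}\big\{(a,\sigma,i){:}\ a=a_{h(\tau)},\ \pi_{ab}(\sigma)=\tau,\ i\in[m]\big\}\,.
\]
The union is disjoint, so $|\cN(z)|=M$.

The states of the chain are the hubs, the leaves, and one further state $o$. A hub $z$ moves to a uniform element of $\cN(z)$. A leaf moves to $o$ with probability $\delta$, and otherwise to a hub drawn from $\nu$. The state $o$ moves to a hub drawn from $\nu$. Each leaf $(a,\sigma,i)$ is a successor of a hub with $a_1=\dots=a_d=a$, and there are cycles of lengths two and three. Hence the chain is irreducible and aperiodic. A hub $z$ has stationary probability $\nu(z)/(2+\delta)$. As $t$ and $d$ are constants, the construction takes polynomial time.

\emph{Step 3: (Y) implies (i).}
Let $g$ be injective on the $m$ states that are not leaves. Identify $[M]$ with $[6^t]\times[m]$, and set $g(a,\lambda_s(a),i):=(s,i)$. Take a hub $z$ and a pair $(s,i)$, and put $\tau:=\lambda_s(b)$ and $a:=a_{h(\tau)}$. As $\lambda_s$ has value one, $(a,\lambda_s(a),i)\in\cN(z)$. So $g$ takes all $M$ values on $\cN(z)$ and is injective there. Thus $g$ is single entry.

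\emph{Step 4: (N) implies that hubs see few symbols.}
Let $Q:=rM$ and let $f$ be a $Q$-lumping. For $y\in[Q]$, define the lists
\[
 \Sigma_y(a):=\{\sigma{:}\ f(a,\sigma,i)=y\text{ for some }i\}\,.
\]
They satisfy $\sum_y|\Sigma_y(a)|\le M$ for every $a$. Fix $y$ and an integer $k\ge1$, draw $z$ from $\nu$, and set
\[
 T_j:=\pi_{a_jb}(\Sigma_y(a_j))\,,\qquad\xi_y:=(1-1/d)^{\sum_j|\Sigma_y(a_j)|}\,.
\]
The symbol $y$ is missing from $f(\cN(z))$ iff $h(\tau)\ne j$ for all $j$ and all $\tau\in T_j$. Condition on $b,a_1,\dots,a_d$. If the $T_j$ are pairwise disjoint, then $y$ is missing with probability at least $\xi_y$. If some list $\Sigma_y(a_j)$ has more than $k$ elements, then $\xi_y\le(1-1/d)^k$. There remains the event that all $d$ lists have at most $k$ elements and two of the $T_j$ intersect.

This event has probability at most $d^2k^2\eta$. Indeed, label each $a$ by a uniform element of $\Sigma_y(a)$. Independently, label each $b$ by $\pi_{a'b}(\sigma')$, where $a'$ is drawn conditionally on $b$ and $\sigma'$ is uniform on $\Sigma_y(a')$. Use arbitrary labels when a list is empty. The expected value of this labelling is at least
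\[
 k^{-2}\Pr\big(T_1\cap T_2\ne\emptyset,\ |\Sigma_y(a_1)|\le k,\ |\Sigma_y(a_2)|\le k\big)\,,
\]
and by (N) it is at most $\eta$. A union bound over the pairs of indices proves the claim.

Combining the three cases,
\[
 \Pr\big(y\notin f(\cN(z))\big)\ge\E\xi_y-(1-1/d)^k-d^2k^2\eta\,.
\]
By convexity, $Q^{-1}\sum_y\xi_y\ge(1-1/d)^{dM/Q}=(1-1/d)^{d/r}$. Given $\varepsilon>0$, choose $d$ large, then $k$ large, and then $\eta$ small. Summing over $y$, we obtain
\begin{equation}\label{eq:few}
 \E|f(\cN(z))|\le Q\,(1-e^{-1/r}+\varepsilon)\,.
\end{equation}

\emph{Step 5: (N) implies (ii).}
In addition to $f(X_1^n)$, reveal the trajectory with every leaf replaced by a placeholder. This can only lower the conditional entropy of $X_1^n$. All leaves have the same outgoing probabilities. Given the masked trajectory, the leaves are therefore independent, and one that follows a hub $z$ is uniform on $\cN(z)$. Its entropy given its image under $f$ is at least $\log M-\log|f(\cN(z))|$. With Jensen's inequality and~\eqref{eq:few},
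\[
 L(f)\ge\frac1{2+\delta}\,\E\log\frac{M}{|f(\cN(z))|}\ge\frac1{2+\delta}\log\frac{1/r}{1-e^{-1/r}+\varepsilon}\,.
\]
For $x>0$, we have $x/(1-e^{-x})=\frac x2+\frac x2\coth\frac x2\ge1+\frac x2>\sqrt{1+x}$. For sufficiently small $\varepsilon$ and $\delta$, depending only on $r$, the right-hand side thus exceeds $\frac14\log(1+1/r)$. \qed

\subsection{Proof of Proposition~\ref{prop:decode}}
\label{proof:decode}

Write $G=(F,F')$, with a random $Q$-lumping $F$ and an independent random $2$-lumping $F'$, and condition on $F=f$. The decoder lists the sequences with image $f(X_1^n)$ by decreasing probability, breaking ties in a fixed way. It returns the first one whose image under $F'$ is also correct. The position $K$ of the true sequence in this list is at most the inverse of its conditional probability. Since $H(X_1^n)\le n\Hb(\X)+\log N$ and $H(f(X_1^n))\ge n\Hb(f(\X))$,
\begin{equation}\label{eq:rank}
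 \E\log K\le H(X_1^n|f(X_1^n))\le nL(f)+\log N\,.
\end{equation}

Fix the true sequence $x$. For another sequence $x'$, let $V(x'):=\{x_i{:}\ x_i\ne x'_i\}\subseteq\cX$. The graph on $\cX$ with edges $\{x_i,x_i'\}$, $x_i\ne x_i'$, has at least $|V(x')|$ non-isolated vertices. It thus contains a forest with at least $|V(x')|/2$ edges, whence $\Pr(F'(x)=F'(x'))\le2^{-|V(x')|/2}$. The output $\hat x$ is among the first $K$ sequences, so $\Pr(|V(\hat x)|\ge v)\le\min\{1,K2^{-v/2}\}$ for all $v>0$. Integrating over $v$,
\begin{equation}\label{eq:V}
 \E|V(\hat x)|\le\frac2{\log2}(1+\log K)\,.
\end{equation}

Among the wrongly decoded positions $i$, those for which $x_i$ does not recur in $x_{i+1}^n$ carry distinct elements of $V(\hat x)$. The expected number of positions whose state does recur is at most $n\rho_n$. Combine~\eqref{eq:rank} with~\eqref{eq:V}, average over $f$, and apply~\eqref{eq:mean}. \qed

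\section{Random Lumpings of Stationary Processes with Side Information}
\label{sec:side}

The last section of~\cite{GHT} considers sources with memory whose receiver observes a second, correlated process $\Z$. Suppose that $\X$ and $\Z$ are jointly stationary with finite alphabets, with no further assumption on their dependence. The relevant quantities are then
\[
 \Hb(f(\X)|\Z):=\lim_{n\to\infty}\frac1nH(f(X_1^n)|Z_1^n)
 \qquad\text{and}\qquad
 L(f|\Z):=\Hb(\X|\Z)-\Hb(f(\X)|\Z)\,.
\]
The best lumping now depends on the joint distribution. A random one remains competitive.

\begin{prop}\label{prop:side}
For jointly stationary $\X$ and $\Z$ with finite alphabets, Theorems~\ref{thm:main} and~\ref{thm:mult} remain true if all loss rates and entropy rates in their hypotheses and conclusions are conditioned on $\Z$.
\end{prop}

In particular, suppose that some $M$-lumping $g$ allows $X_1^n$ to be recovered without error from $g(X_1^n)$ and $Z_1^n$, for infinitely many $n$. Then $\E L(F|\Z)\le\log B$, although $F$ is chosen without knowledge of the source or of the side information.

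\begin{proof}
Fix $n$, and let $z$ range over the values of $Z_1^n$, with probabilities $p_z>0$. Put
\[
 D_z(f):=\big(H(g(X_1^n)|Z_1^n=z)-H(f(X_1^n)|Z_1^n=z)\big)^+\,.
\]
For Theorem~\ref{thm:main}, let $\theta_z:=n$. For Theorem~\ref{thm:mult}, let $\theta_z:=H(g(X_1^n)|Z_1^n=z)/\log M$. In both cases $\theta:=\sum_zp_z\theta_z$ is positive, and $\theta_z=0$ implies $D_z=0$. By convexity,
\[
 \exp\frac{\big(H(g(X_1^n)|Z_1^n)-H(f(X_1^n)|Z_1^n)\big)^+}{\theta}
 \le\sum_{z:\,\theta_z>0}\frac{p_z\theta_z}{\theta}\exp\frac{D_z(f)}{\theta_z}\,.
\]
Lemma~\ref{lem:finite} applies to each conditional distribution of $X_1^n$, so the right-hand side has mean at most $B$ at $f=F$. Let $n\to\infty$ and conclude as in Section~\ref{proof:main}.
\end{proof}

\end{document}
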